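# A Topological Barrier to Iterated LP Verification of Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The optimal layer-wise convex relaxation of Salman et al., LP-all, computes its pre-activation bounds once, without using the property to be verified. We ask what remains of its barrier when the negated property is fed back into these bounds for unlimited rounds, and the classifier may be rewritten as any equivalent network. The answer turns on continuity.

If step activations are allowed, no barrier remains. Every ReLU network with $N$ neurons has an equivalent network with $10N$ neurons on which the iteration is complete, without branching. With continuous activations, a network with $M$ neurons can be forced to lose a factor $\Omega(\sqrt{d/\log M})$ in certified radius, whatever its depth and weights. This lower bound follows from Gromov's waist inequality, and it survives a number of branches proportional to the input dimension $d$. Conversely, $d+1$ branches and $O(dN)$ ReLUs suffice for any prescribed margin. We also show that deciding whether the iteration ever succeeds is coNP-hard.

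## 1 Introduction

A network with margin function $g:\mathbb R^d\to\mathbb R$ is *robust* on an input set $S$ if
$$\min_{x\in S} g(x)>0. \tag{1}$$
Salman et al. (2019) showed that a large family of verifiers for (1) is dominated by one procedure, LP-all. It bounds each pre-activation by a linear program over the earlier layers (their Step A), and then solves a last program for the margin (their Step B). The gap that LP-all leaves is the *convex relaxation barrier*.

Their framework accepts arbitrary pre-activation bounds, however, and to prove (1) the bounds need only hold at counterexamples. One can therefore add the constraint $g\le0$ to Step A and repeat it. We call this procedure **LP-loop**. It uses only the original single-neuron relaxation, and versions of it are used in practice (Yang et al., 2021; Kotha et al., 2023). Is there still a barrier for LP-loop that belongs to the classifier, rather than to one way of writing it as a network?

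Our **first main contribution** is that a small rewriting makes LP-loop complete. The rewriting needs either the step activation, which is among those covered by Salman et al., or $d+1$ branches. Our **second main contribution** is that it cannot do without both. With continuous activations and few branches, no amount of iteration replaces exponential size.

Table 1 shows the outcome for one task.

| Activations | Leaves of the branching tree | Neurons |
|---|---|---|
| continuous | $1$ | $(1-\rho^2)^{-d/2+o(d)}$, with or without feedback |
| continuous | at most $\rho^2d/8$ | at least $e^{\Omega(d)}$ |
| ReLU | $d+1$ | $O(d^2\log d)$ suffice |
| ReLU and step | $1$ | $O(d\log d)$ suffice |

*Table 1: Size of a network that is nonpositive on the unit sphere and certified by LP-loop on the Euclidean ball of fixed radius $\rho\in(0,1)$.*

## 2 Preliminaries and Related Work

**Forward relaxations.** Baader et al. (2024) proved that no ReLU network for $\max(x_1,x_2)$ is analyzed exactly on all boxes by the triangle relaxation. Mao et al. (2026) showed that multi-neuron relaxations are incomplete on some networks. They also showed that the exact convex hull of whole layers becomes complete after a polynomial-size rewriting. These are the closest earlier results, and both concern one forward pass. Our rewriting works with single-neuron constraints. Our lower bounds are exponential, and hold for all equivalent networks and any number of passes. The looseness of one-pass bound propagation on Euclidean balls is discussed by Chiu et al. (2025).

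**Iterated bound tightening.** Yang et al. (2021) introduced feedback from the negated property in DeepSRGR and studied the convergence of its iterates. Kotha et al. (2023) made such feedback scalable in INVPROP. In global optimization the procedure is known as optimization-based bound tightening. Caprara et al. (2016) study its limit, and Belotti et al. (2010) compute the limit of a weaker procedure on linear constraints by one LP. We know of no earlier universal completeness theorem or size lower bound for it.

**Borrowed ideas.** Sweeping through Boolean assignments in lexicographic order is how Galesi et al. (2015) obtain cutting-plane refutations in constant space. Our gadget includes the big-$M$ description of a ReLU (Tjeng et al., 2019). The use of $d+1$ shifted families goes back to Kolmogorov's superposition theorem (Ostrand, 1965). Theorem 5.2 uses a localization in the spirit of Baader et al.

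## 3 Convex Relaxation with Feedback

**Problem setting.** A network has input $x\in\mathbb R^d$ and $M\ge1$ hidden neurons $y_j=\sigma_j(z_j)$, where $z_j$ is affine in $x,y_1,\dots,y_{j-1}$. Each $\sigma_j$ is continuous or is the step function $\mathbf 1[z>0]$. The output is affine in $(x,y)$. Thus skip connections are allowed. On a bounded domain, those in our constructions can be replaced by always-active ReLUs at polynomial cost. Input sets $S$ are nonempty, compact and convex.

An *assignment* is any vector $\xi=(x,y)$. The pre-activations $z_j$ and the output $\hat g$ are affine functions of $\xi$. Evaluating the network at $x$ gives the *true assignment* of $x$, with values $z_j(x)$ and $g(x)$.

For a box $B=\prod_jB_j$ of pre-activation bounds, the optimal layer-wise relaxation is
$$Q(B)=\Big\{\xi:\ x\in S,\ \ (z_j,y_j)\in\overline{\operatorname{conv}}\,\{(t,\sigma_j(t)):t\in B_j\}\ \text{ for all } j\Big\}.$$
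For a ReLU the hull is the triangle of Ehlers (2017). LP-all computes the box $B^0$ in which $B^0_j$ is the range of $z_j$ under the relaxation of the earlier neurons. It certifies $S$ if the set
$$P(B)=Q(B)\cap\{\hat g\le0\}$$
is empty for $B=B^0$.

**Feeding back the property.** LP-loop continues with
$$B^{t+1}=\text{the smallest box containing } z(P(B^t)),$$
and certifies $S$ if some $P(B^t)$ is empty. The boxes decrease. The procedure is sound, because the true assignment of a counterexample lies in every $P(B^t)$.

**Branching.** A branching tree splits each inner node into $z_j\ge0$ and $z_j\le0$ for some $j$. *LP-loop with $k$ leaves* runs the iteration at each of the $k$ leaves, with the sign constraints of that leaf added to $P$. It must succeed at all of them. In our lower bounds the tree may depend on $g$ and $S$ in any way.

**Self-consistent boxes.** Call $B$ *self-consistent* at a leaf if $P(B)\ne\emptyset$ and every endpoint of every $B_j$ is attained by $z_j$ on $P(B)$.

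**Lemma 3.1.** *If a leaf has a self-consistent box, LP-loop does not certify $S$.*

*Proof.* Let $B$ be the box. If $B_i\subseteq B_i^0$ for all $i<j$, then the points of $P(B)$ satisfy the constraints defining $B^0_j$, so $B_j\subseteq B_j^0$. Hence $B\subseteq B^0$. If $B\subseteq B^t$, then $P(B)\subseteq P(B^t)$, and so $B\subseteq B^{t+1}$. ∎

The same argument covers any order of updates, as well as tightening at inner nodes.

## 4 Completeness through Rewriting

Let $f$ be a ReLU network with $N$ neurons and rational weights, and let $D$ be a rational box. Fix $U,\Lambda\ge1$ with the following properties.

- $U$ bounds all $|z_j|$ and $|\hat f|$ on the LP-all relaxation of every $S\subseteq D$. Interval arithmetic on $D$ gives such a number.
- Every assignment satisfies $|\hat f(\xi)-f(x)|\le\Lambda\max_j|y_j-\operatorname{ReLU}(z_j)|$. Propagating errors through the absolute values of the weights gives such a number.

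Both have polynomial bit length. Put $K=10\cdot32^N\,U\Lambda$.

**Theorem 4.1 (step activations).** *One can construct in polynomial time a network $g$, equal to $f$ on $D$, with $9N$ ReLUs and $N$ step neurons, such that for every input set $S\subseteq D$,*
$$\text{LP-loop certifies } g \text{ on } S\iff \min_Sf>0 .$$
*In that case it needs at most $4NK/\min_Sf$ rounds.*

**Theorem 4.2 ($d+1$ leaves).** *Given a rational $\delta>0$, one can construct in polynomial time a ReLU network $g$, equal to $f$ on $D$, and a tree with $d+1$ leaves, with which LP-loop certifies every input set $S\subseteq D$ satisfying $\min_Sf\ge\delta$. The network has $N+10N(d+1)+d$ neurons, whatever the value of $\delta$.*

In both theorems one network serves all input sets.

**Corollary 4.3.** *Deciding whether LP-loop without branching ever certifies a given ReLU network on $[0,1]^d$ is coNP-hard, even with six hidden layers.*

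**The monitor.** All three results append the same module to $f$. It first computes one bit for each neuron of $f$, in one of two ways:
$$b_j=\mathbf 1[z_j>0]\qquad\text{or}\qquad b_j=\operatorname{ReLU}\Big(1-\operatorname{ReLU}\big(1-\tfrac{z_j-\theta}{\eta}\big)\Big).$$
In the *step monitor* we set $\theta=0$. In the *ramp monitor* $\theta,\eta>0$, and $b_j$ is $0$ for $z_j\le\theta$ and $1$ for $z_j\ge\theta+\eta$. Next it computes
$$\varphi=1+\sum_{j=1}^N4^{-j}b_j,\qquad c_j=\operatorname{ReLU}(\varphi+2b_j-2),\qquad w_j=2c_j-\varphi,$$
$$p_j^1=\operatorname{ReLU}(w_j),\qquad p_j^0=p_j^1-w_j .$$
When the bits are Boolean, $p_j^1=b_j\varphi$ and $p_j^0=(1-b_j)\varphi$. For $x\in D$ the following six *checks* then hold for each $j$:
$$p_j^0+p_j^1\le\varphi,\qquad \varphi\le p_j^0+p_j^1, \tag{2}$$
$$b_j\le p_j^1,\qquad 1-b_j\le p_j^0, \tag{3}$$
$$y_j\le Ub_j+\theta,\qquad y_j-z_j\le U(1-b_j). \tag{4}$$
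The monitor outputs $R$, the sum over all checks of $\operatorname{ReLU}(\text{left side}-\text{right side})$. A step monitor has $9N$ neurons and a ramp monitor has $10N$. On the true assignment of any $x\in D$ we have $R\ge0$, with equality whenever the bits are Boolean.

**Why it works.** For Theorem 4.1 we take $g=f+KR$. The constraint $\hat g\le0$ forces the checks to hold almost exactly. The two bounds on $w_j$ then record how large $\varphi$ can be when $b_j=1$ and when $b_j=0$. At a fixed point, the triangles of the $w_j$ force the maximizer of $\varphi$ to have nearly Boolean bits, one digit after another. By (4), that maximizer yields a real counterexample. Appendix A gives the proofs.

## 5 The Barrier for Continuous Networks

Let $\mathbb B$ denote the Euclidean unit ball.

**Theorem 5.1 ($\ell_2$ barrier).** *Let $d\ge3$ and $0<\rho<1$. Let $g$ have $M$ neurons with arbitrary continuous activations, and let $g\le0$ on the unit sphere. If LP-loop with $k$ leaves certifies $\rho\mathbb B$, then*
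$$\rho\le\sqrt{\frac{2k}{d}}+\sqrt{\frac{2\ln(2kM)}{d-1}}, \tag{5}$$
$$kM\ge2^{-(d-1)}(1-\rho^2)^{-(d-1-k)/2}\quad\text{if }k\le d-2, \tag{6}$$
$$M\ge\frac{\rho}{5d}\,(1-\rho^2)^{-(d-2)/2}\quad\text{if }k=1. \tag{7}$$

The reason is that a bound can move only when the counterexamples attaining it lie in one spherical cap. Otherwise some average of them lies in $\rho\mathbb B$ and holds the bound in place. A successful run therefore peels the sphere while keeping its frontier inside $2M$ caps. For continuous networks, the waist inequality rules this out. Appendix B gives the proof.

**The task has small networks.** Put $\delta=1-\rho^2$. Yarotsky (2017) gives a ReLU network $s$ of size $O(\log(d/\delta))$ with $t^2\le s(t)\le t^2+\delta/(2d)$ on $[-1,1]$. Then $f(x)=1-\sum_is(x_i)$ is nonpositive on the sphere and at least $\delta/2$ on $\rho\mathbb B$. Theorems 4.1 and 4.2 give the last two rows of Table 1, and (5) gives the second.

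**The number of leaves is right to within two.** Fix $d$ and let $\delta\to0$. With $d+1$ leaves, $O(\log(1/\delta))$ ReLUs suffice. With at most $d-2$ leaves, (6) requires $\Omega(\delta^{-1/2})$ neurons.

**Without branching, feedback does not improve the exponent.** Fix $\rho$. The sphere can be covered by $(1-\rho^2)^{-d/2+o(d)}$ caps $\{\langle e_i,x\rangle\ge\rho+1/d\}$ (Böröczky and Wintsche, 2003). The network $1-d\sum_i\operatorname{ReLU}(\langle e_i,x\rangle-\rho)$ is then nonpositive on the sphere. LP-all certifies it on $\rho\mathbb B$, since all its neurons are inactive there. This matches (7).

The barrier also holds for $\ell_\infty$ balls, the setting of the experiments of Salman et al.

**Theorem 5.2 ($\ell_\infty$ barrier).** *There is an absolute constant $C$ such that, for each odd $d\ge7$, some network $f$ with one hidden layer of $d-1$ ReLUs has the following property. Let $g$ be any ReLU network with $M$ neurons that is positive at the same points of $[-1,1]^d$ as $f$. Then $g$ is positive on some $\ell_\infty$ ball $B_\infty(x^{\rm nom},r)\subseteq[-1,1]^d$, but LP-loop with $k$ leaves certifies $B_\infty(x^{\rm nom},\epsilon)$, $\epsilon\le r$, only if*
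$$\epsilon\le C\,r\,\sqrt{\frac{k+\ln M}{d}}.$$

## 6 Conclusions and Discussions

Feedback makes single-neuron relaxations complete after a linear-size rewriting, provided the network may be discontinuous. For continuous networks a barrier remains, and removing it takes a number of branches linear in the dimension.

The positive results describe what the relaxation can prove, and are not practical algorithms. Our bound on the number of rounds is exponential, as the hardness of exact verification suggests (Katz et al., 2017), and the weight $K$ is exponentially large. Theorem 4.2 needs a prescribed margin. The radius $r$ in Theorem 5.2 depends on $g$ and may be small, whereas Theorem 5.1 holds at unit scale. We leave open a fixed-scale $\ell_\infty$ lower bound, and whether the threshold for leaves is $d-1$, $d$ or $d+1$.

The proof of Theorem 5.1 uses only averages of true assignments that obey all current bounds. It therefore survives adding to the loop any convex constraints on $\xi$ that are valid for every $x\in\mathbb R^d$ with $z(x)\in B^t$. It does not cover relaxations that exploit $x\in S$ in other ways, for example by bounding second moments.

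## A Completeness of LP-loop on the rewritten networks

Consider a network consisting of $f$, a monitor, and possibly further neurons. Let $S\subseteq D$ and $B\subseteq B^0$. If $[l,u]$ is the interval of $w_j$ in $B$, put
$$u_j^1=\max(u,0),\qquad u_j^0=\max(-l,0).$$
The following facts hold on $Q(B)$.

1. Each ReLU output is at least the positive part of its pre-activation. Hence $R\ge0$, and every check is violated by at most $R$.
2. We have $b_j\in[0,1]$. For a ramp this holds because the outer pre-activation is at most $1$ already in $B^0$. Similarly $\varphi\in[1,4/3]$ and $c_j\in[0,4/3]$. These ranges also hold when $B^0$ is computed, so $u_j^0,u_j^1\le2$.
3. The pair $(p_j^1,p_j^0)$ lies in the triangle with vertices $(0,0)$, $(u_j^1,0)$ and $(0,u_j^0)$.

**Lemma A.1 (progress).** *Let $\gamma=\min_Sf-\Lambda\theta>0$ and $\kappa=\gamma/K$. Let $P\subseteq Q(B)$ be a nonempty set on which $\hat f+KR\le0$. Then there are $j$ and $i\in\{0,1\}$ such that $u_j^i>\kappa$ and $(2i-1)w_j<u_j^i-\kappa$ throughout $P$.*

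We first derive the results of Section 4, and prove the lemma in Section A.1.

*Proof of Theorem 4.1.* Take $g=f+KR$ with a step monitor, so that $g=f$ on $D$. One implication is soundness. For the other, let $\gamma=\min_Sf>0$. As long as $P(B^t)\neq\emptyset$, Lemma A.1 shows that the next round lowers $\sum_{j,i}u_j^i$ by more than $\kappa$. This sum is nonnegative and starts at no more than $4N$. Hence $P(B^t)$ is empty after at most $4N/\kappa$ rounds. ∎

*Proof of Theorem 4.2.* We first choose $d+1$ ramps such that, for every $x$, some ramp has only Boolean bits.

Fix an activation pattern of $f$ and indices $j_0,\dots,j_d$. On that pattern, $z_{j_0},\dots,z_{j_d}$ are $d+1$ affine functions of $d$ variables. They therefore satisfy a relation $\sum_sa_sz_{j_s}=a$ with integer coefficients and not all $a_s$ zero. By Cramer's rule we may take $|a_s|\le H$, where the integer $H$ has polynomial bit length and does not depend on the pattern or the indices.

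Take an integer $q\ge\max(4H,2\Lambda/\delta)$, and put
$$\theta_s=q^{-(s+1)}\quad(0\le s\le d),\qquad \eta=\frac{q^{-(d+1)}}{2(d+1)H}.$$
Since $H/(q-1)\le1/3$, the first nonzero term of $-a+\sum_sa_s\theta_s$ dominates the rest, and
$$\Big|\sum_sa_s\theta_s-a\Big|\ge\tfrac23\,q^{-(d+1)}.$$
If $z_{j_s}(x)\in[\theta_s,\theta_s+\eta]$ for all $s$, the same quantity would be at most $(d+1)H\eta=\frac12q^{-(d+1)}$. So for every $x$ there is an $s$ such that no $z_j(x)$ lies in $[\theta_s,\theta_s+\eta]$.

Attach the $d+1$ ramp monitors with parameters $(\theta_s,\eta)$ and outputs $R_0,\dots,R_d$. Then $\min_sR_s=0$ on $D$. Compute this minimum by
$$\nu_d=R_d,\qquad e_s=R_s-\nu_{s+1},\qquad \nu_s=R_s-\operatorname{ReLU}(e_s)\quad(s=d-1,\dots,0),$$
and let $g=f+K\nu_0$.

Split on $e_0,e_1,\dots,e_{d-1}$ in turn, stopping at the first branch $e_s\le0$. Call that leaf $s$, and call the remaining leaf $d$. After one round the split neurons are stable, so $\hat g=\hat f+KR_s$ on the relaxation at leaf $s$. Lemma A.1 applies to monitor $s$ with $\gamma\ge\delta/2$, and the iteration ends as in the previous proof. ∎

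*Proof of Corollary 4.3.* Take a 3-CNF formula in which each clause has distinct variables, and read each literal $\ell$ as $x_i$ or $1-x_i$. Let
$$f(x)=\sum_{C}\operatorname{ReLU}\Big(1-\sum_{\ell\in C}\ell(x)\Big)+\sum_i\big(x_i-\operatorname{ReLU}(2x_i-1)\big)-\tfrac12 .$$
The terms of the second sum equal $\min(x_i,1-x_i)$. Let $g=f+KR$, with one ramp monitor and $\theta=\eta=1/(4\Lambda)$. It has six hidden layers.

Suppose the formula is unsatisfiable. Rounding any $x\in[0,1]^d$ falsifies some clause, and each literal of that clause has value $\min(x_i,1-x_i)$ at $x$. Hence $f\ge1/2$. Lemma A.1 applies with $\gamma\ge1/4$, so LP-loop certifies.

Suppose instead that $x$ is a satisfying assignment. All $z_j(x)$ are integers, so the bits are Boolean and $g(x)=-1/2$. By soundness, LP-loop never certifies. ∎

### A.1 Proof of Lemma A.1

Suppose the conclusion fails. Then each pair $(j,i)$ with $u_j^i>\kappa$ has a *witness*, meaning a point of $P$ with $p_j^i-p_j^{1-i}\ge u_j^i-\kappa$. By fact 3, the witness has $p_j^i\ge u_j^i-\kappa$ and $p_j^{1-i}\le\kappa$. By (2) and (3), it satisfies
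$$\varphi\ge u_j^i-\kappa-R,\qquad |b_j-i|\le\kappa+R. \tag{8}$$

Put $\Delta_j=32^{-j}$ and $u^*=\max_{j,i}u_j^i$. Since $\gamma\le U$ and $KR\le-\hat f\le U$, we have
$$\kappa\le\Delta_N/10,\qquad R\le\Delta_N/10\ \text{ on }P. \tag{9}$$
By (2) and fact 3, $\varphi\le u^*+R$ on $P$. In particular $u^*>1/2$.

In the first step, we show what a gap between the bounds implies. Call $j$ *decided* if there is $i_j\in\{0,1\}$ with $u_j^{1-i_j}\le u^*-\Delta_j$. Take any point of $P$, and write $(p_j^1,p_j^0)$ as a convex combination of the vertices in fact 3. Let $\lambda$ be the weight of the vertex that carries $u_j^{1-i_j}$. Then
$$p_j^{1-i_j}\le2\lambda,\qquad \varphi-R\le p_j^0+p_j^1\le u^*-\lambda\Delta_j .$$
With (3), this gives
$$|b_j-i_j|\le\frac{2(u^*-\varphi)+3R}{\Delta_j}\quad\text{on }P,\text{ for every decided }j. \tag{10}$$

In the second step, we show that every index is decided. Otherwise let $j$ be the first undecided one. Both $u_j^0$ and $u_j^1$ exceed $u^*-\Delta_j>\kappa$, so they have witnesses $\xi^0$ and $\xi^1$. By (8) and (9), both witnesses satisfy
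$$u^*-1.2\,\Delta_j\le\varphi\le u^*+0.1\,\Delta_j .$$
Therefore
$$\varphi(\xi^1)-\varphi(\xi^0)\le1.3\,\Delta_j<4^{-j}/5. \tag{11}$$

We now estimate the same difference digit by digit.

- For $n<j$, (10) gives $|b_n-i_n|\le3\cdot32^{n-j}$ at both witnesses. Since $b_n\in[0,1]$ and $i_n\in\{0,1\}$, its two values differ by at most $3\cdot32^{n-j}$. These digits contribute at least $-3\cdot4^{-j}\sum_{n<j}8^{n-j}\ge-\frac37\,4^{-j}$.
- By (8) and (9), $b_j(\xi^1)-b_j(\xi^0)\ge1-0.4\,\Delta_j\ge1-\frac1{80}$.
- The digits $n>j$ contribute at least $-\frac13\,4^{-j}$.

Hence
$$\varphi(\xi^1)-\varphi(\xi^0)\ge4^{-j}\Big(1-\frac1{80}-\frac37-\frac13\Big)>4^{-j}/5,$$
which contradicts (11).

In the third step, take a witness for a pair attaining $u^*$. By (8), $u^*-\varphi\le\kappa+R$ at this point. By (10), $|b_j-i_j|\le32^N(2\kappa+5R)$ for all $j$. Use the first check in (4) when $i_j=0$ and the second when $i_j=1$. This gives
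$$0\le y_j-\operatorname{ReLU}(z_j)=\min(y_j,\,y_j-z_j)\le\theta+32^NU(2\kappa+6R).$$
The input $x$ of the witness lies in $S$. By the definitions of $\Lambda$ and $K$,
$$\hat f+KR\ \ge\ f(x)-\Lambda\theta-\frac K{10}(2\kappa+6R)+KR\ \ge\ \gamma-\frac\gamma5\ >\ 0 .$$
This contradicts the assumption on $P$. ∎

## B Lower bounds from the waist of the sphere

Let $\Sigma$ be the unit sphere of $\mathbb R^m$, $m\ge3$, with uniform probability measure $\mu$. Fix $\rho\in(0,1)$ and continuous functions $h_1,\dots,h_{2M}:\Sigma\to\mathbb R$.

A *cap* is a set $\{a\in\Sigma:\langle e,a\rangle>\rho\}$ with $\|e\|_2=1$. By strict separation, a compact subset of $\Sigma$ lies in a cap if and only if its convex hull misses $\rho\mathbb B$. Call a nonempty compact set $Y\subseteq\Sigma$ *balanced* if, for every $i$, the convex hull of $\operatorname{argmax}_Yh_i$ meets $\rho\mathbb B$.

**Lemma B.1 (peeling).** *If a closed set $X\subseteq\Sigma$ contains no balanced set, there is a continuous $\tau:\Sigma\to\mathbb R$ such that each set $X\cap\tau^{-1}(r)$ is covered by $2M$ caps.*

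The proof is in Section B.1. We combine the lemma with the following theorem.

**Waist theorem** (Gromov, 2003; see also Memarian, 2011). *For every continuous $F:\Sigma\to\mathbb R^k$ with $k\le m-2$, there is a fiber of $F$ whose geodesic $\omega$-neighborhood has measure at least*
$$T(\omega)=\mu\{a:\ a_1^2+\dots+a_k^2\le\sin^2\omega\}$$
*for every $\omega\in(0,\pi/2]$.*

**Proposition B.2.** *If $k$ closed sets cover $\Sigma$ and none contains a balanced set, then (5)–(7) hold with $m$ in place of $d$.*

*Proof.* If $k\ge m-1$, then (5) is trivial and the other two claims do not apply. So let $k\le m-2$.

Let $\tau_s$ be the function given by Lemma B.1 for the $s$-th set $X_s$, and put $F=(\tau_1,\dots,\tau_k)$. The fiber over $(r_1,\dots,r_k)$ lies in $\bigcup_s\big(X_s\cap\tau_s^{-1}(r_s)\big)$. It is therefore covered by $2kM$ caps of angular radius $\alpha=\arccos\rho$.

A spherical ball of angular radius $\beta\le\pi/2$ has measure at most $\frac12\sin^{m-1}\beta$. Indeed, its area is proportional to $\int_0^{\sin\beta}t^{m-2}(1-t^2)^{-1/2}\,dt$, and rescaling $t$ compares it with a hemisphere. The waist theorem thus gives
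$$kM\sin^{m-1}(\alpha+\omega)\ge T(\omega)\qquad\text{for }0<\omega\le\arcsin\rho. \tag{12}$$

The norm of $(a_1,\dots,a_k)$ has density proportional to $t^{k-1}(1-t^2)^{(m-k-2)/2}$, whose second factor is nonincreasing. Hence $T(\omega)/\sin^k\omega$ is nonincreasing, and $T(\omega)\ge\sin^k\omega$. It remains to choose $\omega$.

For (5), we may assume $\rho>\sqrt{2k/m}$. Take $\sin\omega=\sqrt{2k/m}$, so that $T(\omega)\ge1/2$ by Markov's inequality. Also $\cos(\alpha+\omega)=\sin(\arcsin\rho-\omega)\ge\rho-\sin\omega$. Then (12) gives
$$2kM\ge\exp\big((m-1)(\rho-\sin\omega)^2/2\big),$$
which is (5).

For (6), we may assume $\rho^2\ge1/2$, since otherwise its right side is less than $1$. Take $\omega=\alpha$ and use $\sin2\alpha\le2\sin\alpha$.

For (7), take $\omega=(\rho\sin\alpha)/m$. Then $\sin(\alpha+\omega)\le(1+1/m)\sin\alpha$ and $T(\omega)\ge2\omega/\pi$. So
$$M\ge\frac{2\rho}{\pi e\,m}\,\sin^{-(m-2)}\alpha,$$
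and $2/(\pi e)>1/5$. ∎

*Proof of Theorem 5.1.* Let $m=d$, and let the $h_i$ be the functions $\pm z_j(x)$. Let $X_s$ be the set of points of $\Sigma$ that satisfy the sign constraints of leaf $s$. These sets are closed and cover $\Sigma$. By Proposition B.2, it suffices to show that none contains a balanced set.

Suppose $Y\subseteq X_s$ is balanced, and let $B$ be the smallest box containing $z(Y)$. Each endpoint of each $B_j$ is attained at finitely many points of $Y$ that have a convex combination in $\rho\mathbb B$. Form the same combination of their true assignments.

Each of these true assignments satisfies the hull constraints for $B$, the sign constraints, and $\hat g\le0$. All these constraints are convex, so the combination satisfies them too. Its input lies in $\rho\mathbb B$. It therefore belongs to $P(B)$, and it attains the endpoint. So $B$ is self-consistent, contradicting Lemma 3.1. ∎

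*Proof of Theorem 5.2.* Write $d=2m+1$. By Kashin (1977), there are an absolute constant $c\in(0,1]$ and a matrix $A\in\mathbb R^{m\times2m}$ with
$$c\|a\|_2\le\|A^\top a\|_1\le\|a\|_2\quad\text{for all }a\in\mathbb R^m.$$
Equivalently, $c\,\mathbb B\subseteq A[-1,1]^{2m}\subseteq\mathbb B$. For $x=(v,t)\in\mathbb R^{2m}\times\mathbb R$, let
$$f(v,t)=t-\|A^\top Av\|_1 .$$
Since $|z|=2\operatorname{ReLU}(z)-z$, this takes $2m$ ReLUs.

In the first step, we localize $g$. Let $V=\ker A$. The zero set of a continuous function has nowhere dense boundary. We can therefore choose $v_0\in V\cap(-1,1)^{2m}$ such that each function $v\mapsto z_j(v,0)$ on $V$ is either nonzero at $v_0$ or identically zero near $v_0$. Call neurons of the second kind *critical*. Let $\Omega\subseteq[-1,1]^d$ be a convex neighborhood of $(v_0,0)$ on which every other pre-activation has a constant nonzero sign.

We claim that on $\Omega$
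$$z_j(v,t)=L_j(v-v_0)+\zeta_j(Av,t),$$
with $L_j$ linear and $\zeta_j$ continuous, and with $L_j=0$ for critical $j$. The proof is by induction on $j$. Functions of this form include the affine ones and are closed under linear combinations. For noncritical $j$, the output $y_j$ is $z_j$ or $0$ throughout $\Omega$, so it has this form. For critical $j$, the map $L_j$ vanishes on $V$. It therefore factors through $A$ and can be absorbed into $\zeta_j$, and then $y_j=\operatorname{ReLU}(\zeta_j)$.

In the second step, we pass to a sphere. Put $x^{\rm nom}=(v_0,3r)$, with $r>0$ small. On $B_\infty(x^{\rm nom},r)$ we have $f\ge2r-r>0$. Suppose LP-loop with $k$ leaves certifies the radius $\epsilon\in(0,r]$, and put $\rho=c^2\epsilon/(3r)<1$.

For $a\in\Sigma$, consider the points $(v,3r)\in\Omega$ with $Av=(3r/c)a$. They exist when $r$ is small. They satisfy $f\le0$, and hence $g\le0$. Their critical pre-activations equal $\zeta_j((3r/c)a,3r)$. Take these functions of $a$ and their negatives as the $h_i$, and add constant functions to reach $2M$.

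A split on a noncritical neuron holds either everywhere or nowhere on $\Omega$. If leaf $s$ has a split that holds nowhere, let $X_s=\emptyset$. Otherwise let $X_s$ be the set of $a\in\Sigma$ that satisfy its splits on critical neurons. These closed sets cover $\Sigma$.

In the third step, suppose that some $Y\subseteq X_s$ is balanced. For each $h_i$, choose maximizers $a_n\in Y$ and convex weights $\lambda_n$ with $\bar a=\sum_n\lambda_na_n\in\rho\mathbb B$. The vector $(3r/c)\bar a$ has norm at most $c\epsilon$, so it equals $A\bar v$ for some $\bar v\in[-\epsilon,\epsilon]^{2m}$. With $A^+$ a right inverse of $A$, put
$$v_n=v_0+\bar v+(3r/c)A^+(a_n-\bar a).$$
Then $Av_n=(3r/c)a_n$ and $\sum_n\lambda_nv_n=v_0+\bar v$. All the points $(v_n,3r)$ lie in $\Omega$ once $r$ is below a threshold depending only on $A$ and $\Omega$.

Average their true assignments with the weights $\lambda_n$. This gives one assignment for each $h_i$. Each has its input in $B_\infty(x^{\rm nom},\epsilon)$, obeys the splits of leaf $s$, and satisfies $\hat g\le0$. Let $B$ be the smallest box containing the pre-activations of these $2M$ assignments.

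- For critical $j$, the interval $B_j$ runs from the minimum to the maximum of the corresponding function on $Y$. It contains $z_j$ for every true assignment used, so the averages satisfy the hull constraint.
- For noncritical $j$, the ReLU is affine on $z_j(\Omega)$, so the averages lie on its graph.

Thus $B$ is self-consistent, contradicting Lemma 3.1. No $X_s$ contains a balanced set, so Proposition B.2 bounds $\rho$ by (5) with $m$ in place of $d$. Since $\epsilon=3r\rho/c^2$ and $\ln(2k)\le k$, the theorem follows. ∎

### B.1 Proof of Lemma B.1

We may assume $X\neq\emptyset$.

In the first step, we find $\beta>0$ such that every nonempty compact $Y\subseteq X$ has an index $i$ for which
$$\{a\in Y:\ h_i(a)\ge\max_Yh_i-3\beta\}\quad\text{lies in a cap.} \tag{13}$$
Suppose there is no such $\beta$, and take counterexamples $Y_n$ for $\beta=1/n$. A subsequence converges in the Hausdorff metric to a nonempty compact $Y\subseteq X$, and along it $\max_{Y_n}h_i\to\max_Yh_i$. By Carathéodory's theorem, for each $i$ there are $m+1$ points of $Y_n$, each within $3/n$ of maximizing $h_i$, with a convex combination in $\rho\mathbb B$. Along a further subsequence these points and their weights converge. The limit points maximize $h_i$ on $Y$. So $Y$ is balanced, a contradiction.

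In the second step, we peel $X$. Start with the thresholds $v_i^0=\max_Xh_i+2\beta$, and let
$$Y_t=\{a\in X:\ h_i(a)\le v_i^t\text{ for all }i\}.$$
While $Y_t\ne\emptyset$, choose an index $i$ satisfying (13) for $Y_t$, and set $v_i^{t+1}=\max_{Y_t}h_i-2\beta$. Keep the other thresholds. Each step lowers one threshold by at least $2\beta$, and the $h_i$ are bounded. So the process stops with $Y_J=\emptyset$ for some $J\ge1$.

For every $t<J$ and every $i$, the set
$$Z_{t,i}=\{a\in Y_t:\ h_i(a)\ge v_i^{t+1}-\beta\}$$
lies in a cap. If $i$ was not chosen at any of the steps $0,\dots,t$, the set is empty. Otherwise it is contained in the set (13) of the last such step at which $i$ was chosen.

In the third step, we make time continuous. Let $\tilde v_i:\mathbb R\to\mathbb R$ interpolate linearly the values
$$\tilde v_i(t)=v_i^t-\beta t/J,\qquad t=0,\dots,J,$$
and have slope $-1$ outside $[0,J]$. It is a strictly decreasing homeomorphism. Define the continuous function
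$$\tau(a)=\min_i\ \tilde v_i^{-1}\big(h_i(a)\big).$$

Let $a\in X$ and $\tau(a)=r$. Then $h_i(a)\le\tilde v_i(r)$ for all $i$, with equality for some $i$. We have $r>0$ because $h_i(a)<v_i^0$ for all $i$, and $r<J$ because $Y_J$ is empty.

Put $t=\lfloor r\rfloor$. Then $h_i(a)\le\tilde v_i(t)\le v_i^t$ for all $i$, so $a\in Y_t$. For the index with equality, $h_i(a)\ge\tilde v_i(t+1)\ge v_i^{t+1}-\beta$. Hence
$$X\cap\tau^{-1}(r)\subseteq\bigcup_{i=1}^{2M}Z_{\lfloor r\rfloor,i},$$
which is covered by $2M$ caps. ∎
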